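# A Polynomial-Time Method for Fréchet Means in Tree Space and CAT(0) Cube Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Fréchet mean of $n$ phylogenetic trees in Billera–Holmes–Vogtmann space can be computed to distance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The same holds in every finite CAT(0) cube complex, even when it has exponentially many cells, and the method extends to medians. We drop all of the combinatorial constraints that define the space and solve one second-order cone program, whose minimizers turn out to satisfy those constraints automatically. We also prove that in general Hadamard spaces, methods that only move along geodesics between known points need $\Omega(1/\epsilon^2)$ steps to average three points. This matches the rate of Sturm's algorithm.

## Introduction

The Fréchet mean of points $a_1,\dots,a_n$ in a metric space $(X,d)$, with positive weights $w_i$ summing to one, is the minimizer of

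$$F(x)=\sum_{i=1}^n w_i\,d(x,a_i)^2 .$$

It is the basic step in clustering, kernel regression and principal component analysis for non-Euclidean data. In a Hadamard space (a complete CAT(0) space) the mean $x^*$ is unique, and it satisfies the variance inequality (Sturm, 2003):

$$F(x)-F(x^*)\ge d(x,x^*)^2. \tag{1}$$

A central example is the space of phylogenetic trees of Billera, Holmes and Vogtmann (2001), which has one orthant for each of the exponentially many tree shapes. Geodesics can be computed in polynomial time there (Owen and Provan, 2011), and more generally in CAT(0) cube complexes (Hayashi, 2021).

The corresponding question for means has remained open (Miller, Owen and Provan, 2015; Anaya et al., 2020). The function $F$ is convex on each cell, and the difficulty is to find the right cell. To our knowledge, the best general guarantee is $O(1/\epsilon^2)$ geodesic computations, which is exponential in the number of digits requested.

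In this work we give a deterministic polynomial-time algorithm for all of these spaces. It does not search over cells.

## 1 Algorithm

We describe the space as a subset of a box $Q=\prod_{e=1}^m[0,L_e]$. Coordinate $e$ has two opposite facets, $e^-$ and $e^+$. For a facet $h$, write $\bar h$ for the opposite facet and $x_h$ for the distance from $x$ to $h$. Thus $x_{e^-}=x_e$ and $x_{e^+}=L_e-x_e$.

The input includes a strict partial order $<$ on the $2m$ facets. Opposite facets are incomparable, and $g<h$ implies $\bar h<\bar g$. The **box complex** of this order is

$$X=\{x\in Q:\ x_g\,x_{\bar h}=0\ \text{ whenever } g<h\}, \tag{2}$$

with $d(x,y)$ the Euclidean length of a shortest path inside $X$. So $g<h$ means that a point must reach $g$ before it can start moving towards $h$.

With unit widths, box complexes are exactly the finite CAT(0) cube complexes, and $m$ is the number of hyperplanes (Sageev, 1995; Roller, 1998). This encoding is equivalent to the posets with inconsistent pairs used by Ardila, Owen and Sullivant (2012) and by Hayashi (2021). Changing the widths preserves the links and simple connectivity, so every box complex is a Hadamard space by Gromov's link criterion (Bridson and Haefliger, 1999, Chapter II.5).

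For tree space, take one coordinate for each split occurring in the data, and let $L_e$ be its greatest length. Put $e^-<f^+$ whenever the splits $e$ and $f$ are incompatible. Truncating lengths at $L_e$ and deleting all other splits is a 1-Lipschitz retraction of tree space onto this complex. The complex therefore has the same distances and the same mean.

After a simple preprocessing step (Proposition 1) and a rescaling, we may assume that

$$\text{every facet contains a data point, and}\quad \textstyle\sum_e L_e=1. \tag{3}$$

We write $\omega=\min_i w_i$ and $L_{\min}=\min_e L_e$, and take $0<\epsilon\le1$.

A trip from $x$ to a point $a\in X$ is treated as a set of jobs, one for each facet in

$$I(a)=\{h: a_{\bar h}>0\}.$$

Job $h$ has length $(x_h-a_h)_+$. A **schedule** gives each job a time interval $[s_h,t_h]\subseteq[0,1]$, with $t_g\le s_h$ whenever $g<h$. Its **energy** is $\sum_{h\in I(a)}\psi(x_h-a_h,\,t_h-s_h)$, where

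$$\psi(\ell,\tau)=\begin{cases}(\ell_+)^2/\tau&\tau>0,\\ 0&\tau=0,\ \ell\le0,\\ \infty&\text{otherwise.}\end{cases}$$

The function $\psi$ is closed and jointly convex. The constraints on a schedule do not depend on $x$, so these definitions make sense for every $x\in Q$.

---

**Algorithm 1**

Set $\theta=\min\{\epsilon/(2m),\,L_{\min}/3\}$, $\ \delta=\theta^2/(12m)$ and $\eta=\delta\omega^2\theta/8$.

1. Over all $x\in Q$ and one schedule $(s_i,t_i)$ for each $a_i$, minimize
$$\sum_{i=1}^n w_i\sum_{h\in I(a_i)}\Big[\psi(x_h-a_{ih},\,t_{ih}-s_{ih})+\delta\,t_{ih}\Big] \tag{4}$$
to additive error $\eta$. Let $\hat x$ be the point found.
2. Move each coordinate of $\hat x$ that is within $\theta$ of a facet onto that facet. Return the resulting point $y$.

---

Although (4) does not impose $x\in X$, we prove that

$$y\in X\qquad\text{and}\qquad d(y,x^*)\le\epsilon .$$

Problem (4) is a second-order cone program with $O(nm)$ variables. For rational input, the algorithm runs in time polynomial in the input length and $\log(1/\epsilon)$. For $n$ trees with $k$ leaves, an interior point method takes

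$$O\!\left(nk\,\log\frac{nk}{\omega L_{\min}\,\epsilon}\right)$$

Newton steps. Section 4 gives the details.

## 2 Relation to other approaches

The standard algorithms for the mean repeatedly move the current point part of the way along a geodesic to one data point. With random sampling this is the inductive mean of Sturm (2003), whose expected squared error after $N$ samples is at most $F(x^*)/N$. Miller, Owen and Provan (2015) applied it to tree space. Bačák (2014) treated it as a splitting proximal point method and extended it to cyclic orders and medians. Lim and Pálfia (2014) gave a deterministic rate.

Recent subgradient methods for Hadamard spaces also have sublinear guarantees (Goodwin et al., 2024b; Pischke, 2026). Section 5 shows that a faster rate in general Hadamard spaces cannot come from a better choice of geodesic steps between known points.

### Methods that use the cell structure

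Skwerer, Provan and Marron (2018) develop optimality conditions and algorithms within an orthant of tree space. Anaya et al. (2020) give conditions for a split to occur in the mean. Goodwin et al. (2024a) minimize convex functions on cube complexes by running Euclidean cutting plane methods cell by cell. These approaches do not give a polynomial bound on the number of cells to be examined.

For two points, Ardila, Owen and Sullivant (2012) solve a cone program along a fixed sequence of cubes and then revise the sequence. Our schedules cover all such sequences at once. Minimum-energy schedules with precedence constraints, and the conservation of power along them, are familiar from speed scaling (Pruhs, van Stee and Uthaisombut, 2008). Our main contribution is the proof that the program remains exact when the common starting point of $n$ schedules ranges over the whole box.

## 3 Theory

### 3.1 Distance bounds

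We begin with two elementary facts about box complexes. Their proofs are in the appendix.

**Proposition 1 (Restriction to the data).** *Let $Q'$ be the smallest box containing the data. Coordinatewise clipping is a 1-Lipschitz retraction of $X$ onto $X\cap Q'$. After constant coordinates are deleted, $X\cap Q'$ is the box complex of the induced order.*

This justifies (3), for medians as well as means. For $a\in X$ and $x\in Q$, let $E_a(x)$ be the least energy of a schedule.

**Proposition 2 (Distance as energy).** *If $x,a\in X$, then $E_a(x)=d(x,a)^2$. Under (3), $E_a(x)\le1$ for all $x\in Q$.*

Let $G(x)$ be the minimum of (4) over the schedules. Each schedule has at most $2m$ jobs, so

$$\sum_i w_iE_{a_i}(x)\ \le\ G(x)\ \le\ \sum_i w_iE_{a_i}(x)+2m\delta . \tag{5}$$

On $X$, the sum in (5) equals $F(x)$.

### 3.2 Notation

From here until the end of Section 4 we assume (3) and $0<\delta\le 1/(2m)$. To control approximate solutions, we study exact minimizers of slightly tilted problems. Put

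$$\kappa=\delta\omega^2/4,$$

and fix $c\in\mathbb R^m$ with $\|c\|_\infty\le\kappa$. Let $(x,s,t)$ minimize (4) minus $\langle c,x\rangle$. A minimizer exists by compactness and lower semicontinuity.

Call a facet $h$ **blocked** if $x_g>0$ for some $g<h$.

| Notation | Description | Relation |
|---|---|---|
| $S_h$ | Data points that have job $h$ | $S_h=\{i:a_{i\bar h}>0\}$ |
| $S_h^0$ | Data points lying on facet $h$ | $\emptyset\ne S_h^0\subseteq S_h$ |
| $v_{ih}$ | Speed of a job (Lemma 3) | $v_{ih}\ge0$ |
| $q_{ih}$ | Power of a job (Lemma 3) | $q_{ih}\ge v_{ih}^2$ |
| $z_{igh}$ | Multiplier of $t_{ig}\le s_{ih}$ | $z_{igh}\ge0$ |
| $V_h$ | Total pull towards $h$ | $V_h=\sum_{i\in S_h}w_iv_{ih}$ |

Since the data points satisfy (2),

$$g<h\quad\Longrightarrow\quad S_h\subseteq S_g^0. \tag{6}$$

In particular, each $I(a_i)$ is closed downwards. The next lemma says that power flows through each optimal schedule, and that at least $\delta$ of it is lost at every job.

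**Lemma 3 (Optimality conditions).** *There are nonnegative numbers $v_{ih},q_{ih},\alpha_{ih},\beta_{ih},z_{igh}$, indexed by jobs in $I(a_i)$, with the following properties.*

1. *$q_{ih}\ge v_{ih}^2$. If $t_{ih}>s_{ih}$, then $v_{ih}=(x_h-a_{ih})_+/(t_{ih}-s_{ih})$ and $q_{ih}=v_{ih}^2$.*
2. *The powers satisfy*
$$q_{ih}=\alpha_{ih}+\sum_{g<h}z_{igh}=\delta+\beta_{ih}+\sum_{f>h}z_{ihf}, \tag{7}$$
*and $\alpha_{ih}s_{ih}=\beta_{ih}(1-t_{ih})=z_{igh}(s_{ih}-t_{ig})=0$.*
3. *If $h$ is unblocked and $x_h=0$, then $t_{ih}=0$ for all $i\in S_h$.*
4. *If $x_h>0$, then $V_{\bar h}^2\ge V_h^2-2\kappa$.*

*Proof.* The function $\psi$ is a support function:

$$\psi(\ell,\tau)=\sup\{2v\ell-q\tau:\ v\ge0,\ q\ge v^2\}.$$

Its subgradients are the pairs $(2v,-q)$ that attain the supremum, and these have property 1.

The domain of $\psi$ enforces $s\le t$. The remaining constraints are linear, and they admit schedules in which every interval has positive length. The subdifferential sum and chain rules therefore apply (Rockafellar, 1970, Theorems 23.8 and 23.9). Let $w_i\alpha_{ih}$, $w_i\beta_{ih}$ and $w_iz_{igh}$ be the multipliers of $s_{ih}\ge0$, $t_{ih}\le1$ and $t_{ig}\le s_{ih}$. Stationarity in $s$ and $t$, together with complementary slackness, gives property 2.

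In property 3, every job $g\le h$ has $x_g=0$, and hence length zero. Moving all of these jobs to the interval $[0,0]$ is feasible and does not increase the energy. It would strictly decrease the $\delta$ term if $t_{ih}$ were positive.

For property 4, we first bound the speeds. Fix $i$. Its schedule is optimal given $x$, so by Proposition 2 its energy is at most $1+2m\delta\le2$. By properties 1 and 2, this energy equals

$$\sum_h q_{ih}(t_{ih}-s_{ih})=\delta\sum_h t_{ih}+\sum_h\beta_{ih}.$$

Hence $\sum_h\beta_{ih}\le2$. Now sum the second equality in (7) over all jobs $f\ge h$. The multipliers between two such jobs cancel, and the terms remaining on the left include all of $q_{ih}$. So

$$q_{ih}\le\sum_f(\delta+\beta_{if})\le3,$$

which gives $V_h\le2$.

If $x_h>0$, stationarity in that coordinate gives $2V_h-2V_{\bar h}\le\kappa$. Therefore

$$V_{\bar h}^2\ge V_h^2+2V_h(V_{\bar h}-V_h)\ge V_h^2-2\kappa. \qquad\blacksquare$$

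Each schedule conserves power, which is quadratic in speed, whereas optimality in $x$ balances sums of speeds. To connect the two, we will merge the $n$ flows using weights that depend on their clocks. The following lemma shows that the merged flow cannot grow during a job.

**Lemma 4 (Merging clocks).** *For finitely many positive numbers $w_i,v_i,s_i$, put $u_i(\ell)=s_i+\ell/v_i$. Then*

$$\Phi(\ell)=\Big(\sum_i \frac{w_i}{u_i(\ell)}\Big)\Big(\sum_i w_iv_i^2\,u_i(\ell)\Big)$$

*is nonincreasing for $\ell\ge0$.*

*Proof.* Let $r_i=v_iu_i(\ell)=v_is_i+\ell$. Expanding the product and symmetrizing gives

$$\Phi(\ell)=\sum_{i,j}w_iw_jv_iv_j\,\frac{r_j}{r_i}=\sum_{i,j}w_iw_jv_iv_j\Big(1+\frac{(r_i-r_j)^2}{2r_ir_j}\Big).$$

The differences $r_i-r_j$ do not depend on $\ell$, and the products $r_ir_j$ increase. $\blacksquare$

### 3.3 Main result

**Theorem 5 (Minimizers lie in the complex).** *If $\|c\|_\infty\le\kappa$, then every minimizer of $G(x)-\langle c,x\rangle$ over the box $Q$ belongs to $X$.*

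*Proof.* Take such a minimizer $x$, optimal schedules for it, and the numbers from Lemma 3. Suppose that $x\notin X$. Define

$$B=\{g:\ x_g>0,\ g\text{ is unblocked},\ \bar g\text{ is blocked}\},\qquad A=\{\bar g:g\in B\},$$

$$W=\{h:\ h\text{ is blocked, and }h\le f\text{ for some }f\in A\}.$$

The set $B$ is nonempty. Indeed, there are $g<h$ with $x_g>0$ and $x_{\bar h}>0$, and a minimal such $g$ is unblocked. The relation $\bar h<\bar g$ shows that $\bar g$ is blocked.

No two elements of $B$ are comparable, because the larger one would be blocked. By order reversal the same holds for $A$. Also $A\subseteq W$ and $B\cap W=\emptyset$. We will build a flow from $B$ to $A$ that contradicts Lemma 3(4).

*Step 1: all power entering $W$ comes from $B$.* Let $h\in W$ and $i\in S_h$. Some $g<h$ has $x_g>0$, and $a_{ig}=0$ by (6). That job has positive length and so takes positive time. Hence $s_{ih}>0$ and $\alpha_{ih}=0$.

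Now let $g$ be any facet with $z_{igh}>0$, so that $t_{ig}=s_{ih}>0$. If $g$ is blocked, then $g\in W$. Otherwise $x_g>0$ by Lemma 3(3). In that case choose $f\in B$ with $g<h\le\bar f$. Then $f<\bar g$, so $\bar g$ is blocked and $g\in B$. We conclude that

$$q_{ih}=\sum_{g\in B\cup W,\ g<h}z_{igh}\qquad(h\in W,\ i\in S_h). \tag{8}$$

*Step 2: the merged flow.* For $h\in W$, define

$$\sigma_h=\sum_{i\in S_h}\frac{w_i}{s_{ih}},\qquad \mathrm{In}(h)=\sigma_h\sum_{i\in S_h}w_iq_{ih}s_{ih}.$$

For $g\in B\cup W$, define

$$\rho_g=\sum_{i\in S_g^0}\frac{w_i}{t_{ig}},\qquad \mathrm{Out}(g)=\rho_g\sum_{i\in S^0_g}w_iq_{ig}t_{ig}.$$

The denominators are positive. On $W$ this follows from Step 1, and on $B$ the jobs concerned have length $x_g>0$. For $g\in B\cup W$ and $h\in W$, put

$$Z_{gh}=\sigma_h\sum_{i\in S_h}w_iz_{igh}s_{ih}$$

if $g<h$, and $Z_{gh}=0$ otherwise. By (8),

$$\sum_{g\in B\cup W}Z_{gh}=\mathrm{In}(h). \tag{9}$$

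If $g<h$, then $S_h\subseteq S_g^0$ and $t_{ig}\le s_{ih}$ for $i\in S_h$, so $\sigma_h\le\rho_g$. Also $z_{igh}s_{ih}=z_{igh}t_{ig}$. The second equality in (7) now gives

$$\sum_{h\in W}Z_{gh}\ \le\ \rho_g\sum_{i\in S_g^0}w_it_{ig}(q_{ig}-\delta)\ \le\ \mathrm{Out}(g)-\delta\omega^2. \tag{10}$$

The last step uses Cauchy–Schwarz, in the form $\rho_g\sum_{S_g^0}w_it_{ig}\ge\big(\sum_{S_g^0}w_i\big)^2\ge\omega^2$.

*Step 3: three comparisons.* First, Cauchy–Schwarz and $q_{ih}\ge v_{ih}^2$ give

$$\mathrm{In}(h)\ge V_h^2\qquad(h\in W). \tag{11}$$

Second, we claim that

$$\mathrm{Out}(h)\le\mathrm{In}(h)\qquad(h\in W). \tag{12}$$

Restricting both sums in $\mathrm{In}(h)$ to $S_h^0$ can only decrease it. For $i\in S_h^0$, job $h$ has the same length $x_h$.

- If $x_h>0$, then $t_{ih}=s_{ih}+x_h/v_{ih}$ and $q_{ih}=v_{ih}^2$, so (12) follows from Lemma 4.
- If $x_h=0$, then $t_{ih}=s_{ih}$. Otherwise Lemma 3(1) would give $q_{ih}=0$, while (7) gives $q_{ih}\ge\delta$. The restricted expression then equals $\mathrm{Out}(h)$.

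Third, let $g\in B$ and $i\in S_g^0$. Every predecessor of $g$ finishes at time zero, by Lemma 3(3). Since $q_{ig}>0$, either $\alpha_{ig}$ or some incoming multiplier is positive. In both cases $s_{ig}=0$. Hence $t_{ig}=x_g/v_{ig}$ and $q_{ig}=v_{ig}^2$, which gives

$$\mathrm{Out}(g)=\Big(\sum_{i\in S_g^0}w_iv_{ig}\Big)^2\le V_g^2\qquad(g\in B). \tag{13}$$

*Step 4: summing.* No element of $A$ has a successor in $W$, because the elements of $A$ are pairwise incomparable. Sum (9) over $W$, and apply (10), (12) and (13):

$$\sum_{h\in W}\mathrm{In}(h)\ \le\ \sum_{g\in W\setminus A}\mathrm{In}(g)+\sum_{g\in B}\big(V_g^2-\delta\omega^2\big).$$

Cancelling the common terms and using (11) gives

$$\sum_{g\in B}V_{\bar g}^2\ \le\ \sum_{g\in B}\big(V_g^2-\delta\omega^2\big).$$

But Lemma 3(4) gives $V_{\bar g}^2\ge V_g^2-\delta\omega^2/2$ for every $g\in B$. Since $B$ is nonempty, this is a contradiction. $\blacksquare$

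**Corollary 6 (Exact relaxation).** *For all positive weights,*

$$\min_{x\in Q}\sum_i w_iE_{a_i}(x)=\min_{x\in X}\sum_i w_i\,d(x,a_i)^2 .$$

*Proof.* By scaling, assume the weights sum to one. The left side is at most the right by Proposition 2. Theorem 5 with $c=0$ and (5) show that the right side is at most the left plus $2m\delta$. Let $\delta\to0$. $\blacksquare$

**Theorem 7 (Means).** *Algorithm 1 returns a point $y\in X$ with $d(y,x^*)\le\epsilon$, lying in the smallest closed cell that contains $x^*$. For rational input it runs in deterministic time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Let $c$ be $\kappa$ or $-\kappa$ times a coordinate vector, and let $x^c$ minimize $G(x)-\langle c,x\rangle$ over $Q$. Theorem 5 gives $x^c\in X$. By (5),

$$F(x^c)\le G(x^c)\le G(x^*)+\langle c,x^c-x^*\rangle\le F(x^*)+2m\delta+\kappa .$$

Since $2m\delta+\kappa\le3m\delta=\theta^2/4$, the variance inequality (1) gives

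$$\|x^c-x^*\|_2\le d(x^c,x^*)\le\theta/2 .$$

Comparing $x^c$ with the approximate solution $\hat x$ gives

$$\langle c,\hat x-x^c\rangle\le G(\hat x)-G(x^c)\le\eta=\kappa\theta/2 .$$

Together these show that $\langle c,\hat x-x^*\rangle\le\kappa\theta$ for each of the $2m$ choices of $c$. Thus $\|\hat x-x^*\|_\infty\le\theta$.

Since $\theta\le L_{\min}/3$, no coordinate is within $\theta$ of both its facets, so the rounding is well defined. If $x_h^*=0$, then $\hat x_h\le\theta$, and so $y_h=0$. Hence $y$ lies in the smallest face of $Q$ containing $x^*$. By (2), that face is contained in $X$. Therefore

$$d(y,x^*)=\|y-x^*\|_2\le2\theta\sqrt m\le\epsilon .$$

The running time is established in Section 4. $\blacksquare$

In tree space, every split of the output is a split of the true mean, and every split of the mean longer than $\epsilon$ appears in the output. The theorem does not decide whether a shorter split has length exactly zero.

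**Theorem 8 (Medians).** *A point of $X$ that minimizes $\sum_i w_i\,d(x,a_i)$ to additive error $\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

The proof makes the deadline of each schedule a variable. It is given in the appendix.

## 4 Implementation

**Conic form.** Replace each term $\psi(x_h-a_{ih},t_{ih}-s_{ih})$ in (4) by a variable $r_{ih}$. Add a variable $\ell_{ih}$ and the constraints

$$\ell_{ih}\ge x_h-a_{ih},\qquad \begin{pmatrix}r_{ih}&\ell_{ih}\\ \ell_{ih}&t_{ih}-s_{ih}\end{pmatrix}\succeq0,\qquad r_{ih}\le20m .$$

The matrix inequality is a rotated second-order cone constraint, and the objective is now linear. The bound on $r_{ih}$ does not change the optimum, since optimal schedules have energy at most 2. Every feasible solution has objective value at least $G(x)$.

**Initialization.** Put $x$ at the centre of $Q$. List each $I(a_i)$ in an order extending $<$, and give its $j$th job the values

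$$s=\frac{2j-1}{5m},\qquad t=\frac{2j}{5m},\qquad \ell=1,\qquad r=10m .$$

All constraints continue to hold when each variable changes by at most $L_{\min}/(100m)$. On the feasible set, every variable has absolute value at most $20m$.

**Running time.** Suppose a compact convex set has a polynomial-time exact separation oracle, contains a known ball of radius $R_0$, and lies in a known ball of radius $R_1$. The ellipsoid method then finds a feasible point that minimizes a rational linear function to error $\eta$. Its running time is polynomial in the dimension, the encoding length and $\log(R_1/(R_0\eta))$ (Grötschel, Lovász and Schrijver, 1988, Chapter 3).

Here separation only involves rational linear inequalities and $2\times2$ matrices. The two balls were given above, and

$$\log(1/\eta)=O\Big(\log\frac{2m}{\omega L_{\min}\,\epsilon}\Big).$$

This completes the proof of Theorem 7.

**Interior point methods.** With $\nu$ constraints, path following takes $O(\sqrt\nu\log(\nu/(\eta L_{\min})))$ Newton steps (Nesterov and Nemirovskii, 1994). In general $\nu=O(nm^2)$. For trees with $k$ leaves, $m\le2nk$, and each schedule has at most $2k$ jobs of the form $f^+$. Each schedule therefore has at most $2km$ precedence constraints. So $\nu=O(n^2k^2)$, which gives the count stated in Section 1.

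## 5 A lower bound for geodesic methods

A **geodesic method** starts with the data points. At each step it adds one point on the geodesic between two points that it already has. It may make its choices with full knowledge of the space. This class includes the mean algorithms of Sturm, Bačák, and Lim and Pálfia, started at a data point.

It is known that repeatedly adding geodesics need not produce the convex hull in finitely many rounds (Lubiw, Maftuleac and Owen, 2020). We give a quantitative bound for reaching the mean.

**Theorem 9 (Geodesic methods).** *For each $0<\epsilon\le1/4$, there are a three-dimensional Hadamard space and three equally weighted points, each at distance 1 from their mean, for which every geodesic method needs at least $1/(64\epsilon^2)$ steps to come within $\epsilon$ of the mean.*

*Proof.* Let $\varphi=\arcsin(2\epsilon)$, and let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors summing to zero. Consider the thin cone

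$$K=\{(p,\zeta)\in\mathbb R^2\times\mathbb R:\ \langle u_i,p\rangle\le \zeta\tan\varphi\ \text{ for } i=1,2,3\}.$$

Let $K_i$ be the side on which constraint $i$ is tight. Glue the prism $P_i=K_i\times[0,\infty)$ to $K$ along $K_i$, for each $i$. The result $Y$ is a Hadamard space, since gluing Hadamard spaces along a closed convex subset preserves this property (Bridson and Haefliger, 1999, Theorem II.11.1). Let $\pi:Y\to K$ be the 1-Lipschitz map that collapses each prism onto its base.

Let $a_i\in P_i$ be the point at height $\cos\varphi$ above $\sin\varphi\cdot(u_i\sin\varphi,\cos\varphi)\in K_i$. It is at distance 1 from the apex $o$, and $\|\pi a_i\|=2\epsilon$.

To find the mean, map $Y$ into $\mathbb R^3$ by erecting each prism along the outer normal $(u_i\cos\varphi,-\sin\varphi)$ of its base. This map is 1-Lipschitz and sends $a_i$ to $(u_i,0)$. These images are unit vectors summing to zero, so $F\ge1$ everywhere. Since $F(o)=1$, the mean is $o$.

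Let $b_l$ be the unit vector along $(-2u_l\tan\varphi,1)$. The three vectors $b_l$ generate $K$, and $b_l\in K_i\cap K_j$ when $\{i,j,l\}=\{1,2,3\}$. Two distinct generators have inner product

$$\lambda=\frac{1-2\tan^2\varphi}{1+4\tan^2\varphi}>0,\qquad\text{with}\quad 1-\lambda\le6\tan^2\varphi\le32\epsilon^2 .$$

Writing $\xi\in K$ as a nonnegative combination of the generators gives $\langle \xi,b_l\rangle\ge\lambda\|\xi\|$.

For $r>0$, we claim that the set

$$C_l(r)=\{x\in K\cup P_i\cup P_j:\ \langle\pi x,b_l\rangle\ge r\}$$

is convex. The Euclidean projection $\xi\mapsto \xi+(r-\langle \xi,b_l\rangle)_+b_l$ is 1-Lipschitz, and it maps each of $K$, $K_i$ and $K_j$ into itself. First collapse $P_l$. Then apply this projection to $K$ and to the base coordinates of $P_i$ and $P_j$. This gives a 1-Lipschitz retraction of $Y$ onto $C_l(r)$. Since geodesics are unique, the claim follows.

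Any two points of $Y$ lie together in some $K\cup P_i\cup P_j$. If both satisfy $\|\pi x\|\ge r$, then both lie in $C_l(\lambda r)$, and so does the geodesic between them. By induction, every point produced in $N$ steps satisfies

$$d(x,o)\ge\|\pi x\|\ge2\epsilon\lambda^N\ge2\epsilon\,(1-32\epsilon^2N).$$

This exceeds $\epsilon$ whenever $N<1/(64\epsilon^2)$. $\blacksquare$

Sturm's rate is therefore optimal up to a constant among geodesic methods on general Hadamard spaces. The space $Y$ is not presented as a cube complex, and we do not claim this lower bound for tree space itself.

## Appendix A: Proofs

**Proof of Proposition 1.** Fix a relation $g<h$ and a point $x\in X$. Suppose that $x_g=0$; the case $x_{\bar h}=0$ is symmetric. If some data point lies on $g$, clipping leaves $x$ on $g$. Otherwise every data point lies on $\bar h$, and clipping puts $x$ on $\bar h$. So clipping maps $X$ into $X\cap Q'$. It fixes this set and does not increase the length of any path.

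It remains to identify the constraints on $Q'$. Suppose $a_{ig}$ is the same for all $i$. Then either $x_g=0$ throughout $Q'$ or $x_{\bar h}=0$ throughout $Q'$, so the constraint for $g<h$ holds automatically. The same is true if $a_{i\bar h}$ is constant.

If neither is constant, then some data point is off $g$, and hence on $\bar h$. Likewise some data point is on $g$. So neither facet moves when $Q$ is replaced by $Q'$, and the constraint is unchanged. $\blacksquare$

**Proof of Proposition 2.** At most one of two opposite jobs has positive length. Under (3), the job lengths therefore sum to at most 1. Running the jobs one after another at unit speed, in an order extending $<$, gives $E_a(x)\le1$.

Now let $x,a\in X$. Call $h$ *active* if $x_h>a_h$. Every active facet belongs to $I(a)$.

*A path gives a schedule.* Let $\gamma:[0,1]\to X$ be the constant-speed geodesic from $x$ to $a$. For active $h$, let $t_h$ be the first time at which $\gamma_h=a_h$. Let $s_h$ be the last time before $t_h$ at which $\gamma_h=x_h$.

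Suppose $g<h$ are both active. Since $a_{\bar h}>0$, we have $a_g=0$, so $\gamma_g>0$ on $[0,t_g)$. By (2) and continuity, $\gamma_{\bar h}=0$ on $[0,t_g]$. Thus $\gamma_h=x_h$ on that interval, and $s_h\ge t_g$.

For inactive $h\in I(a)$, set

$$s_h=t_h=\max\{t_g:\ g<h,\ g\text{ active}\},$$

where an empty maximum is zero. By transitivity, all precedence constraints hold. Inactive jobs cost nothing, so Cauchy–Schwarz gives

$$E_a(x)\le\sum_{h\text{ active}}\frac{(x_h-a_h)^2}{t_h-s_h}\le\sum_{h\text{ active}}\int_0^1\gamma_h'(u)^2\,du\le d(x,a)^2 .$$

*A schedule gives a path.* Take a schedule of finite energy. For each active $h$, move that coordinate at constant speed from $x_h$ to $a_h$ during $[s_h,t_h]$. This defines a path $\gamma$ in $Q$ from $x$ to $a$, and $\int_0^1\|\gamma'\|^2$ equals the energy. The squared length of $\gamma$ is at most this integral, so it suffices to show that $\gamma$ stays in $X$.

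Suppose that $g<h$, and that $\gamma_g(u)>0$ and $\gamma_{\bar h}(u)>0$ at some time $u$. Both functions are monotone, so neither vanishes at both endpoints. By (2), one of them vanishes at each endpoint. After replacing the relation $g<h$ by $\bar h<\bar g$ if necessary, we have

$$x_g>0=a_g\qquad\text{and}\qquad x_{\bar h}=0<a_{\bar h}.$$

Then $g$ and $h$ are both active. The inequality $\gamma_g(u)>0$ gives $u<t_g$, and $\gamma_{\bar h}(u)>0$ gives $u>s_h$. This contradicts $t_g\le s_h$. $\blacksquare$

**Proof of Theorem 8.** Assume (3), and let $M^*=\min_{x\in X}\sum_iw_i\,d(x,a_i)$. Give schedule $i$ a variable deadline $T_i\in[\epsilon/4,2]$ in place of the deadline 1. Over $x\in Q$, the schedules and the deadlines, minimize

$$\frac12\sum_iw_i\big(\text{energy of schedule } i+T_i\big).$$

By rescaling time, the least energy with deadline $T_i$ is $E_{a_i}(x)/T_i\le4/\epsilon$. This is therefore a cone program of the form in Section 4, with the bound $r_{ih}\le20m/\epsilon$. The same initial point works, with $T_i=1$. So it can be solved to error $\epsilon/4$ in polynomial time.

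By Corollary 6, applied with weights $w_i/T_i$, its optimal value for fixed $T$ is

$$M(T)=\min_{x\in X}\ \frac12\sum_iw_i\Big(\frac{d(x,a_i)^2}{T_i}+T_i\Big).$$

All distances in $X$ are at most 1, by Proposition 2. Taking $x$ to be a median and $T_i=\max\{d(x,a_i),\epsilon/4\}$ shows that $\min_TM(T)\le M^*+\epsilon/8$. The computed deadlines $\hat T$ therefore satisfy $M(\hat T)\le M^*+\epsilon/2$.

The minimum defining $M(\hat T)$ is attained at the Fréchet mean $\tilde x$ with weights proportional to $w_i/\hat T_i$. By the inequality of arithmetic and geometric means,

$$\sum_iw_i\,d(\tilde x,a_i)\le M(\hat T).$$

Theorem 7 computes a point within $\epsilon/2$ of $\tilde x$. The median objective is 1-Lipschitz, so its value at that point is at most $M^*+\epsilon$. $\blacksquare$
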